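# A short proof, with a boundary correction, of asymptotic normality for kernel regression with heterogeneous datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Shao (2024a) state central limit theorems for a pooled and a constrained kernel regression estimator, both of which borrow data from a different population. We give a short proof for the constrained estimator, in which one second-moment bound handles its two smoothing steps and its constraint. The published statement needs correction: counterexamples show that its bias omits a boundary term, that it fails at boundary points, and that its conditions do not control the estimated density ratio. We prove the corrected theorem at interior points, for smooth covariate densities bounded away from zero on regular compact sets. It assumes that the auxiliary bandwidth is not too small and that the density ratio is estimated accurately, and we give sufficient conditions for this accuracy. The published limit is recovered exactly when the boundary term is negligible. Under the same accuracy assumption we also prove the theorem for the pooled estimator.

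**Keywords:** Boundary bias; constraints; data integration; density ratio; external data; kernel estimation

## 1. Introduction

A study often has, besides its own internal sample, access to an external sample drawn from another population and recording fewer covariates. The aim is to use both samples to estimate the internal regression function
$$\mu(u)=E(Y\mid U=u,D=1),$$
where $Y$ is a response, $U$ is a $p$-dimensional covariate, and $D=1$ or $0$ labels the internal or external population.

Chatterjee et al. (2016) and Zhang et al. (2020) bring in external information through constraints, and Dai and Shao (2024b) carry this idea to kernel regression. Dai and Shao (2024a), called DS below, allow the populations to differ by reweighting the external responses. We take their Theorem 4.2, on the constrained estimator, as the main theorem, and we also treat their Theorem 4.1, on the pooled estimator.

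The only proof of Theorem 4.2 that we know is the one in DS. It splits the error into six terms and the first of these into four more. It then invokes a limit theorem for V-statistics, three lemmas of Dai and Shao (2024b), and uniform convergence rates from Newey and McFadden (1994). Our proof has three terms. It rests on a Taylor expansion and a second-moment bound, both proved here, and on Lyapunov's central limit theorem. It needs no uniform convergence of the regression estimators.

We do not prove the theorems exactly as printed, because they are false in that form. Our Theorem 4.2 adds a boundary term to the bias, takes $u$ to be interior, and assumes an accuracy of the density ratio that DS assert but that does not follow from their conditions. Counterexamples show that a change of each kind is unavoidable. We also require regular covariate ranges and a lower limit on one bandwidth, and we do not show these to be necessary.

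The ingredients are known. Controlling a random denominator by an exact identity and the convexity of the weights is the device of Doukhan and Lang (2009). Replacing a double sum by its projection is due to Hoeffding (1948). Boundary bias is classical (Gasser & Müller, 1979; Berry & Sauer, 2017). Our contribution is to combine these ideas in one bound that serves every part of the estimator, and to identify the missing term.

Sections 2 and 3 define the estimators, Section 4 states the results, and Section 5 gives the counterexamples. Section 6 discusses the scope of the method. Proofs are in the Appendix.

## 2. Kernel estimation from pooled datasets

The internal data $(Y_i,U_i)$, $i\le n$, and the external data $(Y_j,U_j)$, $n<j\le N$, are independent random samples. Let $F_k$ and $f_k$ be the densities of $(Y,U)$ and $U$ given $D=k$. The ratio of the two conditional densities of $Y$ is
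$$\rho(y,u)=\frac{F_1(y,u)}{F_0(y,u)}\,\frac{f_0(u)}{f_1(u)}.$$
As in DS, the internal conditional law is taken to be absolutely continuous with respect to the external one. Put $Y^*=Y$ for internal observations and $Y^*=Y\rho(Y,U)$ for external ones. Then $E(Y^*\mid U,D=k)=\mu(U)$ for both $k$. Write $\sigma_k^2(u)=\mathrm{Var}(Y^*\mid U=u,D=k)$.

The estimator $\hat\rho$ of DS replaces $F_k$ and $f_k$ by kernel density estimators $\hat F_k$ and $\hat f_k$, with kernels $\tilde\kappa,\bar\kappa$ and bandwidths $\tilde b,\bar b$, respectively. Let $\hat Y_j=Y_j$ for $j\le n$ and $\hat Y_j=Y_j\hat\rho(Y_j,U_j)$ for $j>n$. With $\kappa_b(v)=b^{-p}\kappa(v/b)$, the pooled estimator is
$$\hat\mu^{E2}(u)=\sum_{j=1}^N\hat Y_j\kappa_b(u-U_j)\Big/\sum_{j=1}^N\kappa_b(u-U_j).\tag{1}$$

## 3. Constrained kernel regression with fewer external covariates

Suppose now that the external data record only a sub-vector $X$ of $U$, of dimension $q<p$. Let $h(x)=E(Y\mid X=x,D=1)$. Its estimator $\hat h$ is (1) with $X$ in place of $U$ and with bandwidth $b_h$. In this setting $\rho$, $\hat\rho$ and $Y^*$ are also defined from $X$.

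Let $g(x)=(1,x^\top)^\top$, and let
$$\hat m(t)=\sum_{j=1}^nY_j\kappa_l(t-U_j)\Big/\sum_{j=1}^n\kappa_l(t-U_j)$$
be the internal kernel estimator with bandwidth $l$. The criterion (14) of DS equals $\sum_i\{\mu_i-\hat m(U_i)\}^2$ plus a constant. It is minimized subject to $\sum_i g(X_i)\{\mu_i-\hat h(X_i)\}=0$, so the solution is a Euclidean projection. Smoothing the solution with weights $w_i=\kappa_b(u-U_i)/\sum_{j\le n}\kappa_b(u-U_j)$ gives
$$\hat\mu^{C2}(u)=\sum_{i=1}^nw_i\hat m(U_i)+\bar g^\top\hat\Sigma^{-1}\frac1n\sum_{i=1}^ng(X_i)\{\hat h(X_i)-\hat m(U_i)\},\tag{2}$$
where $\bar g=\sum_iw_ig(X_i)$ and $\hat\Sigma=n^{-1}\sum_ig(X_i)g(X_i)^\top$.

## 4. Asymptotic normality

Throughout, $n\to\infty$, $\lambda=nb^p$, and $C$ denotes a constant that does not depend on $n$. For $k=0,1$, define
$$A_k(t)=\int\kappa(v)\Big\{\tfrac12v^\top\nabla^2\mu(t)v+v^\top\nabla\log f_k(t)\,\nabla\mu(t)^\top v\Big\}dv.$$
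Both theorems use the following condition, in which the rate requirement is display (18) of DS.

**(R)** $\max_{j>n}|\hat\rho(Y_j,U_j)-\rho(Y_j,U_j)|=o_p(\lambda^{-1/2})$, and $E(|Y|\mid U,D=0)$ is bounded.

We begin with the pooled estimator.

**Theorem 4.1.** *Assume (R) and the following conditions.*

- **(E1)** *Near $u$, the functions $f_0,f_1,\mu$ are twice continuously differentiable and $f_0,f_1$ are positive. Both $\sigma_k^2$ are continuous at $u$.*
- **(E2)** *For some $s>2$, the functions $f_k$ and $E(|Y^*|^s\mid U=\cdot\,,D=k)f_k$ are bounded, $k=0,1$.*
- **(E3)** *$\kappa$ is bounded, $\int\kappa=1$, $\int v\kappa(v)dv=0$ and $\int|v|^2|\kappa(v)|dv<\infty$.*
- **(E4)** *$b\to0$, $\lambda\to\infty$, $Nb^{p+4}\to c\in[0,\infty)$ and $(N-n)/n\to a\in[0,\infty]$.*

*Then $\sqrt\lambda\{\hat\mu^{E2}(u)-\mu(u)\}\xrightarrow{d}N(B_a,V_a)$, where, with all functions evaluated at $u$,*
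$$B_a=\frac{\sqrt c\,(f_1A_1+af_0A_0)}{\sqrt{1+a}\,(f_1+af_0)},\qquad V_a=\frac{f_1\sigma_1^2+af_0\sigma_0^2}{(f_1+af_0)^2}\int\kappa^2,$$
*and $B_\infty=V_\infty=0$.*

For the main result we need two conventions. A function on a compact set has a stated smoothness if it is the restriction of a function with that smoothness on the whole space. A compact set $\mathcal U\subset\mathbb R^p$ is *regular* if, with $\delta(t)$ the distance from $t$ to $\partial\mathcal U$,
$$\mathrm{vol}\{t'\in\mathcal U:|t'-t|\le\epsilon\}\ge\epsilon^p/C,\qquad\mathrm{vol}\{t'\in\mathcal U:\delta(t')\le\epsilon\}\le C\epsilon$$
for all $t\in\mathcal U$ and $0<\epsilon\le1$. Convex bodies and closures of bounded Lipschitz domains are regular.

**Theorem 4.2.** *Let $u$ be an interior point of the internal range $\mathcal U$ of $U$, and let $x$ be its $X$-part. Assume (R) with $X$ in place of $U$, still with $\lambda=nb^p$, and the following conditions.*

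- **(K1)** *$\mathcal U$ is regular, and on it $f_1$ is continuously differentiable and bounded away from zero. The two densities of $X$ have a common regular range, on which they are Lipschitz and bounded away from zero.*
- **(K2)** *$\mu$ is twice continuously differentiable, $h$ has a Lipschitz gradient, and $\sigma_1^2$ is continuous at $u$. The moments $E(Y^{*2}\mid X,D=0)$ and $E(|Y|^s\mid U,D=1)$, for some $s>2$, are bounded.*
- **(K3)** *$\kappa$ and the regression kernel of $\hat h$ are bounded probability densities, bounded away from zero near the origin, with mean zero and finite second moments.*
- **(K4)** *$b\to0$, $\lambda\to\infty$, $nb^{p+4}\to c\in[0,\infty)$, $l/b\to r\in(0,\infty)$, and $b_h^2+(Nb_h^q)^{-1}=o(\lambda^{-1/2})$.*

*Then*
$$\sqrt\lambda\{\hat\mu^{C2}(u)-\mu(u)\}+\sqrt c\,r^2g(x)^\top\Sigma^{-1}\Delta_n\xrightarrow{d}N(B_r,V_r),\tag{3}$$
*where $\Sigma=E\{g(X)g(X)^\top\mid D=1\}$,*
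$$B_r=\sqrt c\,\big[(1+r^2)A_1(u)-r^2g(x)^\top\Sigma^{-1}E\{g(X)A_1(U)\mid D=1\}\big],$$
$$V_r=\frac{\sigma_1^2(u)}{f_1(u)}\int\Big\{\int\kappa(v-rw)\kappa(w)dw\Big\}^2dv,$$
*and $\Delta_n=l^{-1}E\{g(X)\Gamma_l(U)\mid D=1\}$ with*
$$\Gamma_l(t)=\frac{f_1(t)\,\nabla\mu(t)^\top\int_{t-lv\notin\mathcal U}v\kappa(v)\,dv}{\int_{\mathcal U}\kappa_l(t-t')f_1(t')\,dt'}.$$
*The deterministic sequence $\Delta_n$ is bounded, and it tends to zero if $\nabla\mu=0$ on $\partial\mathcal U$.*

The quantities $B_r$ and $V_r$ are those of DS. Their conclusion (19) is (3) without the term in $\Delta_n$. Under our conditions it therefore holds if and only if $\sqrt c\,g(x)^\top\Sigma^{-1}\Delta_n\to0$. In particular, it holds when $c=0$ or when $\nabla\mu$ vanishes on the boundary.

The conditions of DS need interpretation before they can be compared with ours. Their (C3) makes all kernels positive, whereas their (B5) requires kernels of order above two. Also, no density is both smooth on the whole space and bounded away from zero on a compact support. We therefore read (C3) as referring to the regression kernels, and smoothness as smoothness on the support. On this reading the differences are as follows.

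1. We take $u$ interior, include $\Delta_n$, and replace (B5) by (R). Section 5 explains why. In Theorem 4.1 we also make explicit the usual requirements that $\lambda\to\infty$ and that $\kappa$ be bounded with a finite absolute second moment.
2. We require the ranges to be regular and the range of $X$ to be common to both populations.
3. The condition on $b_h$ follows from (B4), (C4) and (C5) of DS when the exponent in (C5) satisfies $s\le p+4$. Indeed, then $b_h^2=O(n^{-2/(q+4)})$ and $(Nb_h^q)^{-1}=o(n^{-2/s})$, while $\lambda^{1/2}=O(n^{2/(p+4)})$. It always holds for $b_h\asymp n^{-1/(q+4)}$, the order behind their bound (A3). For $s>p+4$, (C5) admits smaller bandwidths that we do not cover.
4. Several conditions are weaker. We need two kernel moments instead of six, no continuity of the kernel, two derivatives of $\mu$ instead of three, and $s>2$ instead of $s>2+p/2$.

The last result supplies (R). It applies equally with $X$ and $q$ in place of $U$ and $p$.

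**Proposition 4.3.** *Let $\tilde m,\bar m\ge1$ be integers, and assume the following.*

- **(P1)** *$F_0,F_1$ have a common compact support $\mathcal S$, on which they are $\tilde m$ times continuously differentiable. On $\mathcal U$, the densities $f_0,f_1$ are $\bar m$ times continuously differentiable. On these sets, $F_0$ and $f_1$ are bounded away from zero.*
- **(P2)** *$\tilde\kappa$ and $\bar\kappa$ are bounded, have bounded supports, integrate to one, and have vanishing moments of all positive orders below $\tilde m$ and $\bar m$, respectively. For small bandwidths, $\int_{\mathcal S}\tilde\kappa_{\tilde b}(z-z')dz'\ge1/C$ on $\mathcal S$ and $\int_{\mathcal U}\bar\kappa_{\bar b}(t-t')dt'\ge1/C$ on $\mathcal U$.*
- **(P3)** *The derivatives of $F_1/F_0$ of positive order below $\tilde m$ vanish on $\partial\mathcal S$. Those of $f_0/f_1$ of positive order below $\bar m$ vanish on $\partial\mathcal U$.*

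*Let $n_*=\min(n,N-n)$, and suppose that*
$$\zeta_n=\tilde b^{\tilde m}+\bar b^{\bar m}+\Big(\frac{\log N}{n_*\tilde b^{p+1}}\Big)^{1/2}+\Big(\frac{\log N}{n_*\bar b^{p}}\Big)^{1/2}\to0.$$
*Then the maximum in (R) is $O_p(\zeta_n)$.*

Suppose that $0<a<\infty$, $\tilde b\asymp n^{-1/(2\tilde m+p+1)}$ and $\bar b\asymp n^{-1/(2\bar m+p)}$. The orders $\tilde m>2+2/p$ and $\bar m>2$ of (B5) then give $\zeta_n=o(n^{-2/(p+4)})$, so (R) holds. Thus the proposition is (B5) with the bandwidths specified and the boundary controlled. Condition (P3) is void when $\tilde m=\bar m=1$.

## 5. Counterexamples

In both examples $N=2n$, and $U=(X,X')$ is uniform on $[-1,1]^2$ in each population. Internally, $Y$ has conditional density $(1+xy/2)/2$ on $[-1,1]$, so $\mu(u)=x/6$. The regression kernels are standard Gaussian, $b=l=n^{-1/6}$ and $b_h=n^{-1/5}$. Hence $c=r=1$ in (K4).

The kernels $\tilde\kappa$ and $\bar\kappa$ are products of
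$$K(t)=\tfrac34\,1_{\{|t|\le1\}}-\tfrac3{20}\,1_{\{|t|\le2\}}+\tfrac1{60}\,1_{\{|t|\le3\}}.$$
This kernel has order six and is constant on $[-1,1]$. It satisfies $\int_0^tK\ge0$ for $t\ge0$, which gives (P2) on a box. Both examples meet the conditions of DS as read in Section 4.

### 5.1. The boundary cannot be ignored

Let the two populations be equal, and take $\tilde b=n^{-1/14}$ and $\bar b=n^{-1/13}$. Proposition 4.3 gives (R), so Theorem 4.2 applies. Here $A_1=0$, and so $B_r=0$.

Let $\phi$ be the standard normal density and $d_0(x)=\int_{-1}^1\phi_l(x-t)dt$. Then $\Gamma_l=(l/6)(\log d_0)'$, a form of Tweedie's formula (Efron, 2011). By symmetry, $E\,\Gamma_l(U)=0$. Integration by parts gives
$$l^{-1}E\{X\Gamma_l(U)\}=\frac1{12}\Big\{2\log d_0(1)-\int_{-1}^1\log d_0\Big\}\to-\frac{\log2}{6},$$
since $d_0(1)\to1/2$ and $\log d_0\to0$ boundedly on $(-1,1)$. As $\Sigma=\mathrm{diag}(1,1/3)$, we obtain at every interior $u$
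$$n^{1/3}\{\hat\mu^{C2}(u)-\mu(u)\}\xrightarrow{d}N\big(\tfrac12x\log2,\;V_r\big).$$
Theorem 4.2 of DS gives mean zero instead. The discrepancy arises in their term $T_4$, where the interior bias expansion is used at every design point. A strip of width $l$ along the boundary has bias of order $l$. It therefore contributes order $l^2$ to the average, as much as the whole interior does.

At the boundary point $u=(1,0)$ there is no limit law. In the notation of the Appendix, $6m(t)$ is the mean of a truncated normal law. It increases with the first coordinate of $t$, and its largest value is $1-l\sqrt{2/\pi}\{1+o(1)\}$. Hence $I_2/\hat f\le-l/10$ in (A6) for large $n$. The bounds in the Appendix still make the other two terms $O_p(n^{-1/3})$, so the normalized error tends to $-\infty$ in probability.

### 5.2. Condition (B5) does not control the density ratio

Let the external $Y$ be uniform on $[-1,1]$ and independent of $U$. Condition (B5) places no upper limit on the bandwidths, so we may take $\tilde b=\bar b=2$. All four density estimators are then constant over the data, and $\hat\rho=1$ there.

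Thus $\hat\mu^{E2}$ and $\hat h$ are ordinary pooled kernel estimators, with limit $x/12$. For $\hat h$ the convergence is uniform over the design points, by the Bernstein argument in the proof of Proposition 4.3. The constraint term in (2) then tends to $-x/12$. Both $\hat\mu^{E2}(u)$ and $\hat\mu^{C2}(u)$ converge in probability to $x/12$ instead of $x/6$.

## 6. Discussion

The proof of Theorem 4.2 uses $\hat h$ only through
$$\frac1n\sum_{i=1}^ng(X_i)\{\hat h(X_i)-h(X_i)\}=o_p(\lambda^{-1/2}).\tag{4}$$
Hence (3) holds for any estimator of $h$ with this property, however it depends on the two samples. We have not examined the semiparametric estimator in Theorem 4.3 of DS. We also do not claim that (R), or the boundary conditions in Proposition 4.3, are the weakest possible.

## References

Berry, T., & Sauer, T. (2017). Density estimation on manifolds with boundary. *Computational Statistics & Data Analysis*, 107, 1–17.

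Bierens, H. J. (1987). Kernel estimators of regression functions. In *Advances in Econometrics: Fifth World Congress* (Vol. 1, pp. 99–144). Cambridge University Press.

Chatterjee, N., Chen, Y. H., Maas, P., & Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *Journal of the American Statistical Association*, 111, 107–117.

Dai, C.-S., & Shao, J. (2024a). Kernel regression utilizing heterogeneous datasets. *Statistical Theory and Related Fields*, 8, 51–68.

Dai, C.-S., & Shao, J. (2024b). Kernel regression utilizing external information as constraints. *Statistica Sinica*, 34, 1675–1697.

Doukhan, P., & Lang, G. (2009). Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, 15, 1259–1286.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 1602–1614.

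Gasser, T., & Müller, H.-G. (1979). Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation* (pp. 23–68). Springer.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 293–325.

Newey, W. K., & McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, 4, 2111–2245.

Zhang, H., Deng, L., Schiffman, M., Qin, J., & Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. *Biometrika*, 107, 689–703.

## Appendix

**Proof of Theorem 4.1.** We apply the classical argument (Bierens, 1987) once, to the pooled sample. Let $\xi_j=\kappa_b(u-U_j)\{Y_j^*-\mu(u)\}$ and $\hat f=N^{-1}\sum_j\kappa_b(u-U_j)$. By (R) and $N^{-1}\sum_{j>n}|\kappa_b(u-U_j)Y_j|=O_p(1)$,
$$\hat f\,\{\hat\mu^{E2}(u)-\mu(u)\}=N^{-1}\sum_j\xi_j+o_p(\lambda^{-1/2}).$$
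The function $G_k=\{\mu-\mu(u)\}f_k$ is bounded, vanishes at $u$, and is twice continuously differentiable near $u$. Hence $|G_k(u-bv)+bv^\top\nabla G_k(u)|\le Cb^2|v|^2$ for all $v$. For an observation from population $k$, a change of variables and dominated convergence give
$$b^{-2}E\xi_j\to f_k(u)A_k(u),\qquad b^pE\xi_j^2\to f_k(u)\sigma_k^2(u)\int\kappa^2,\qquad E|\xi_j|^s=O(b^{-p(s-1)}).$$
Put $\pi_1=1/(1+a)$ and $\pi_0=1-\pi_1$. Since $(Nb^p)^{1-s/2}\to0$, Lyapunov's theorem yields
$$\sqrt{b^p/N}\sum_j\xi_j\xrightarrow{d}N\Big(\sqrt c\sum_k\pi_kf_kA_k,\ \sum_k\pi_kf_k\sigma_k^2\int\kappa^2\Big).$$
By Chebyshev's inequality, $\hat f\to\sum_k\pi_kf_k(u)$ in probability. Divide by $\hat f$ and multiply by $\sqrt{n/N}\to\sqrt{\pi_1}$. ∎

The next two lemmas are applied to both $\hat m$ and $\hat h$, so we state them in a setting that covers both. Let $(Y_j,U_j)$, $j\le N$, be independent, with $U_1,\dots,U_n$ identically distributed. Assume that:

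- $Y_j=\mu(U_j)+\varepsilon_j$, where $E(\varepsilon_j\mid U_j)=0$, $E(\varepsilon_j^2\mid U_j)\le C$, and $\mu$ has a Lipschitz gradient;
- the $U_j$ have densities bounded by $C$ on a regular set $\mathcal U$, and their average density $f$ is at least $1/C$ there, with Lipschitz constant at most $C$;
- $\kappa$ satisfies (K3), $l\to0$, and $\nu=Nl^p\to\infty$.

Let $\hat m$ be the kernel estimator from all $N$ observations, and put
$$d(t)=\int_{\mathcal U}\kappa_l(t-t')f(t')dt',\qquad m(t)=\frac1{d(t)}\int_{\mathcal U}\kappa_l(t-t')\mu(t')f(t')dt'.$$
Regularity and (K3) give $d\ge1/C$ on $\mathcal U$. Define $\Gamma_l$ as in Theorem 4.2, with $f$ in place of $f_1$.

**Lemma A.1.** *On $\mathcal U$ we have $m-\mu=l\Gamma_l+l^2Q_l$, where*
$$|Q_l|\le C,\qquad|\Gamma_l|\le C\min(1,l/\delta),\qquad\int_{\mathcal U}|\Gamma_l|\le Cl.\tag{A1}$$
*If $\nabla\mu=0$ on $\partial\mathcal U$, the last integral is $o(l)$. If $f=f_1$ and $\mu$ are as in (K1)–(K2), and $t_n$ tends to an interior point $t$, then $d(t_n)\to f_1(t)$, $Q_l(t_n)\to A_1(t)$ and $\Gamma_l(t_n)=o(l)$.*

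*Proof.* We have
$$d(t)\{m(t)-\mu(t)\}=\int_{t-lv\in\mathcal U}\kappa(v)\{\mu(t-lv)-\mu(t)\}f(t-lv)\,dv.$$
The factor multiplying $\kappa(v)$ is $-lf(t)v^\top\nabla\mu(t)+O(l^2|v|^2)$. Because $\kappa$ has mean zero, the linear part integrates to $l\,d(t)\Gamma_l(t)$. The remainder defines $Q_l$, which is therefore bounded. The limits of $d(t_n)$ and $Q_l(t_n)$ follow from Taylor's theorem and dominated convergence.

If $t-lv\notin\mathcal U$, then $l|v|\ge\delta(t)$. Hence
$$|\Gamma_l(t)|\le C|\nabla\mu(t)|\int_{l|v|\ge\delta(t)}|v|\kappa(v)dv\le C|\nabla\mu(t)|\frac l{\delta(t)}\int_{l|v|\ge\delta(t)}|v|^2\kappa(v)dv.$$
This gives the pointwise claims about $\Gamma_l$. Integrating the first bound over $t$ and using $\mathrm{vol}\{\delta\le l|v|\}\le Cl|v|$ gives $\int|\Gamma_l|\le Cl$. If $\nabla\mu=0$ on $\partial\mathcal U$, then $|\nabla\mu|\le C\delta$, and the second bound shows that $\Gamma_l/l\to0$ boundedly on the interior. ∎

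**Lemma A.2.** *For a bounded function $\varphi$, which may depend on $n$, let $\psi(t)=E\{\varphi(U_1)\kappa_l(U_1-t)/d(U_1)\}$. Then*
$$\frac1n\sum_{i=1}^n\varphi(U_i)\{\hat m(U_i)-m(U_i)\}=\frac1N\sum_{j=1}^N\psi(U_j)\varepsilon_j+R,\tag{A2}$$
$$E|R|\le C(l\nu^{-1/2}+\nu^{-1})E|\varphi(U_1)|+C\{E\varphi^2(U_1)/(n\nu)\}^{1/2}.$$
*In particular, if $\varphi$ does not depend on $n$,*
$$\frac1n\sum_{i=1}^n\varphi(U_i)\{\hat m(U_i)-\mu(U_i)\}=E\{\varphi\cdot(m-\mu)\}(U_1)+O_p(n^{-1/2}+l\nu^{-1/2}+\nu^{-1}).\tag{A3}$$

*Proof.* Let $K_{ij}=\kappa_l(U_i-U_j)/d(U_i)$ and $e_i=\hat m(U_i)-m(U_i)$. The definition of $\hat m$ gives the exact identity
$$e_i=S_i+M_i+\eta_ie_i,\tag{A4}$$
where
$$S_i=\frac1N\sum_jK_{ij}\varepsilon_j,\qquad M_i=\frac1N\sum_jK_{ij}\{\mu(U_j)-m(U_i)\},\qquad\eta_i=1-\frac1N\sum_jK_{ij}.$$

Let $\|\cdot\|$ be the $L^2$ norm given $U_i$. Replace the $j$th observation, for $j=i$, by an independent copy. This changes each of the three sums by $O(\nu^{-1})$ in norm. By the definitions of $d$ and $m$, each then becomes a sum of independent terms with total conditional mean zero. For $j\ne i$ we have $\|K_{ij}\|^2\le Cl^{-p}$ and $|\mu(U_j)-m(U_i)|\le C(|U_j-U_i|+l)$. Adding variances therefore gives
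$$\|S_i\|+\|\eta_i\|\le C\nu^{-1/2},\qquad\|M_i\|\le C(l\nu^{-1/2}+\nu^{-1}).$$

We now use (A4) twice. Since $\hat m(U_i)$ is a convex combination of the responses, $E(e_i^2\mid U_1,\dots,U_N)\le C$. As $\eta_i$ depends only on the covariates, $\|\eta_ie_i\|\le C\|\eta_i\|$, and (A4) gives $\|e_i\|\le C\nu^{-1/2}$. Using (A4) again, with the Cauchy–Schwarz inequality,
$$E(|e_i-S_i|\mid U_i)\le\|M_i\|+\|\eta_i\|\,\|e_i\|\le C(l\nu^{-1/2}+\nu^{-1}).\tag{A5}$$
Replacing $e_i$ by $S_i$ in (A2) thus accounts for the first part of the bound on $E|R|$.

The rest of $R$ is
$$\frac1{nN}\sum_{i\le n}\sum_{j\le N}\varepsilon_jH_{ij},\qquad H_{ij}=\varphi(U_i)K_{ij}-\psi(U_j).$$
Its terms are pairwise orthogonal, because $E(\varepsilon_j\mid U_j)=0$ and, for $i\ne j$, $E(H_{ij}\mid U_j)=0$. Moreover, $EH_{ij}^2\le Cl^{-p}E\varphi^2(U_1)$ for $i\ne j$, and $EH_{ii}^2\le Cl^{-2p}E\varphi^2(U_1)$. The second moment of the double sum is therefore at most $CE\varphi^2(U_1)/(n\nu)$, which proves (A2).

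For fixed $\varphi$, the function $\psi$ is bounded. Then (A3) follows from Chebyshev's inequality, applied to the sum on the right of (A2) and to the average of $\varphi\cdot(m-\mu)$. ∎

**Proof of Theorem 4.2.** Except where stated, the lemmas are applied to the internal sample alone, so that $f=f_1$ and $\nu\asymp\lambda$. Put $\varphi(t)=\kappa_b(u-t)$ and $\hat f=n^{-1}\sum_i\varphi(U_i)$. By (2),
$$\hat\mu^{C2}(u)-\mu(u)=(I_1+I_2)/\hat f+\bar g^\top\hat\Sigma^{-1}I_3,\tag{A6}$$
where
$$I_1=\frac1n\sum_i\varphi(U_i)\{\hat m(U_i)-m(U_i)\},\qquad I_2=\frac1n\sum_i\varphi(U_i)\{m(U_i)-\mu(u)\},$$
$$I_3=\frac1n\sum_ig(X_i)\{\hat h(X_i)-\hat m(U_i)\}.$$
We have $E\varphi(U)\to f_1(u)$, $E\varphi^2(U)=O(b^{-p})$ and $E\{\varphi(U)|U-u|\}=O(b)$. Hence $\hat f\to f_1(u)$ and $\bar g\to g(x)$ in probability. Also $\hat\Sigma\to\Sigma$, which is nonsingular because $X$ has a density.

*Step 1: the noise.* By Lemma A.2,
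$$\sqrt\lambda\,I_1=\lambda^{-1/2}\sum_jb^p\psi(U_j)\varepsilon_j+o_p(1).$$
A change of variables shows that $\omega_n(v)=b^p\psi(u-bv)$ is the convolution $(\kappa\theta_n)*\kappa_{l/b}$, where $\theta_n(w)=(1_{\mathcal U}f_1/d)(u-bw)$. The functions $\theta_n$ tend to one boundedly, so $\kappa\theta_n\to\kappa$ in $L^1$. Dilation is continuous in $L^2$, so $\kappa_{l/b}\to\kappa_r$ in $L^2$. By Young's inequality, $\omega_n$ is uniformly bounded and tends to $\kappa*\kappa_r$ in $L^2$.

The variance of the sum is therefore
$$\int\omega_n^2(v)\,(1_{\mathcal U}\sigma_1^2f_1)(u-bv)\,dv\to\sigma_1^2(u)f_1(u)\int(\kappa*\kappa_r)^2=f_1^2(u)V_r.$$
The $s$th absolute moments of its terms add up to $O(\lambda^{1-s/2})$. Lyapunov's theorem gives $\sqrt\lambda\,I_1/\hat f\xrightarrow{d}N(0,V_r)$.

*Step 2: the local bias.* Since $|m(t)-\mu(u)|\le C(l+|t-u|)$, we have $\mathrm{Var}(I_2)=O(b^2/\lambda)$. Split the mean as
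$$EI_2=E[\varphi(U)\{\mu(U)-\mu(u)\}]+l^2\int\kappa(w)\,\{1_{\mathcal U}f_1\cdot(Q_l+\Gamma_l/l)\}(u-bw)\,dw.$$
Lemma A.1 with bandwidth $b$ shows that the first term is $b^2\{f_1(u)A_1(u)+o(1)\}$.

In the second term, the integrand tends to $\kappa(w)f_1(u)A_1(u)$. By (A1) it is at most $C\kappa(w)(1+|w|)$ in absolute value. Indeed, if $b|w|\le\delta(u)/2$ then $\delta(u-bw)\ge\delta(u)/2$, and otherwise $1/l\le C|w|$. Dominated convergence and $\sqrt\lambda\,b^2\to\sqrt c$ now give $\sqrt\lambda\,I_2/\hat f\to\sqrt c\,(1+r^2)A_1(u)$ in probability.

*Step 3: the constraint.* We first prove (4). Let $h^*$ be $\hat h$ computed from the $Y_j^*$ instead of the $\hat Y_j$. Apply the lemmas to the pooled sample $(Y_j^*,X_j)$, with bandwidth $b_h$ and $\nu_h=Nb_h^q$. By (A3), (A1) and $b_h\nu_h^{-1/2}\le b_h^2+\nu_h^{-1}$,
$$\frac1n\sum_ig(X_i)\{h^*(X_i)-h(X_i)\}=O_p(n^{-1/2}+b_h^2+\nu_h^{-1})=o_p(\lambda^{-1/2}).$$
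Next, $|\hat h(X_i)-h^*(X_i)|$ is at most the maximum in (R) times a weighted sum of the external $|Y_j|$. The weights depend only on the covariates and total at most one, so this sum has bounded expectation. Averaging over $i$ proves (4).

The variables $g(X_i)\{h(X_i)-\mu(U_i)\}$ are bounded and have mean zero, so their average is $O_p(n^{-1/2})=o_p(\lambda^{-1/2})$. Together with (4), and with (A3) applied to the components of $g$, this gives
$$I_3=-E[g(X)\{m(U)-\mu(U)\}]+o_p(\lambda^{-1/2}).$$
By Lemma A.1 and bounded convergence, the expectation equals $l^2[E\{g(X)A_1(U)\}+\Delta_n+o(1)]$. The same lemma shows that $\Delta_n$ is bounded, and that it tends to zero if $\nabla\mu=0$ on $\partial\mathcal U$. Since $\sqrt\lambda\,l^2\to\sqrt c\,r^2$, substituting the three steps into (A6) proves (3). ∎

**Proof of Proposition 4.3.** Let $L=F_1/F_0$. For $z\in\mathcal S$,
$$E\hat F_1(z)-L(z)E\hat F_0(z)=\int_{z-\tilde bv\in\mathcal S}\tilde\kappa(v)\{L(z-\tilde bv)-L(z)\}F_0(z-\tilde bv)\,dv.$$
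The integration involves only a ball of radius $C\tilde b$ about $z$. If this ball lies in $\mathcal S$, Taylor's theorem and the vanishing moments make the integral $O(\tilde b^{\tilde m})$. Otherwise the ball contains a boundary point. By (P3), $L$ then varies by $O(\tilde b^{\tilde m})$ over the ball, and the same bound holds. By (P1) and (P2), $E\hat F_0\ge1/C$ on $\mathcal S$ for large $n$.

Condition on an external point $Z_j=(Y_j,U_j)$. Apart from its own contribution, which is $O\{(n_*\tilde b^{p+1})^{-1}\}$, each $\hat F_k(Z_j)$ is an average of independent terms whose absolute values and variances are at most $C\tilde b^{-p-1}$. For a large enough constant $M$, Bernstein's inequality gives
$$P\Big\{|\hat F_k-E\hat F_k|(Z_j)>M\big(\log N/(n_*\tilde b^{p+1})\big)^{1/2}\Big\}\le2N^{-2}.$$
A union bound over $j$ yields $\max_{j>n}|\hat F_1/\hat F_0-L|(Z_j)=O_p(\zeta_n)$. The same argument applies to $\hat f_0/\hat f_1$. Both limiting ratios are bounded, so the bound passes to their product $\hat\rho$. ∎
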